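# Shifted Gaussians and the Perturbative Corrections to Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Expectation Propagation (EP) matches means and covariances locally, and discards all higher cumulants. Opper, Paquet and Winther expanded its error in these cumulants, showed that the first order vanishes, and computed the second. We give a shorter proof. Each tilted distribution is written as a Gaussian shifted by a formal variable that carries the discarded cumulants, after which the only integral needed is the Gaussian moment generating function. One calculation gives the corrections to the partition function and to the moments, for factors of any size raised to any power. It also repairs a factorial in the known covariance correction. The same variables prove the convergence criterion for Ising models, which we show to be sharp and extend to all terms of bounded support.

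## 1. Introduction

Expectation Propagation (Opper and Winther, 2000; Minka, 2001) replaces an intractable distribution by a tractable one that satisfies a set of local moment conditions. When the approximation is Gaussian, its error is governed by the local cumulants of degree three and above.

This paper is concerned with the expansion of that error by Opper, Paquet and Winther (2013), henceforth OPW, which builds on Opper et al. (2008). Their main result is that EP's log partition function is exact to first order in these cumulants, and that the second order is an explicit sum over pairs of factors. They obtain it for factorized and for general approximations. In the factorized case they also correct the means and covariances, and prove that for Ising models the full series converges if EP's correlation matrix has its eigenvalues in $(0,2)$. All of these statements are proved below.

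OPW work in Fourier space. They introduce degenerate complex Gaussian variables, compute their relation matrix, and apply Wick's theorem (see also Raymond et al., 2014). Factors of two variables need a further enumeration of pairings, and the moments need a separate integration by parts. OPW also sketch a route through Hermite polynomials. It rests on their orthogonality under a correlated Gaussian, which is Mehler's formula (see Szabłowski, 2026, for a recent account), and larger factors call for a multivariate version.

The proof given here needs neither Wick's theorem nor an orthogonality relation, and treats all cases at once. It uses that $\log\langle e^U\rangle=\langle U\rangle+\frac12\operatorname{var}U$ for a real Gaussian $U$.

The ingredients are classical. Viewing an Edgeworth series as a Gaussian with a formally random mean is due to Davis (1976); see also McCullagh (1987, Chapter 5), and Rota and Taylor (1994) for the formalism. Averaging a product of shifted Gaussian likelihood ratios is the standard second moment calculation of hypothesis testing (for example Kunisky et al., 2019). Such a ratio is the generating function of the Hermite polynomials, and the saving over the Hermite route comes from integrating it before anything is expanded. Our contribution is to bring these devices to EP.

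### 1.1 Overview

Sections 2 and 3 fix the model and the approximation, with two Ising spins as a running example. Section 4 contains the proof, which takes up Sections 4.3 and 4.4 and ends in the main result, Equation (9). The formulas for factorized approximations are read off from it in Section 5, and those for general approximations in Section 7. Convergence is proved in Section 6.

## 2. Gaussian Latent Variable Models

Let $\mathbf x=(x_1,\dots,x_N)$ have the distribution
$$p(\mathbf x)=\frac1Z\,f_0(\mathbf x)\prod_{n=1}^N t_n(x_n),$$
where $f_0$ is the exponential of a quadratic. In Gaussian process classification, $f_0$ is the prior and the $t_n$ are probit likelihoods. In an Ising model, $t_n(x)=\frac12\delta(x-1)+\frac12\delta(x+1)$.

## 3. Expectation Propagation

Group the terms into factors $f_a$, each depending on a subvector $\mathbf x_a$ and carrying a real power $D_a$ (Minka, 2004). EP replaces each $f_a$ by the exponential $g_a$ of a quadratic in $\mathbf x_a$:
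$$p(\mathbf x)=\frac1Z\prod_a f_a^{D_a},\qquad q(\mathbf x)=\frac1{Z_q}\prod_a g_a^{D_a}=\mathcal N(\mathbf x;\boldsymbol\mu,\boldsymbol\Sigma),$$
with $\boldsymbol\Sigma$ positive definite. The *tilted* distributions, with normalizers $Z_a$, and the EP partition function are
$$q_a(\mathbf x)=\frac{q(\mathbf x)f_a(\mathbf x_a)}{Z_a\,g_a(\mathbf x_a)},\qquad Z_{\rm EP}=Z_q\prod_a Z_a^{D_a}.$$

We assume throughout that EP is at a fixed point, so that the marginals $q_a(\mathbf x_a)$ and $q(\mathbf x_a)$ have equal means and covariances. We also assume that $q_a(\mathbf x_a)$ has finite moments, so that its cumulants exist. The choice $g_0=f_0$ gives $q_0=q$, and this factor is omitted from now on. We write $\boldsymbol\Sigma_{ab}=\operatorname{cov}_q(\mathbf x_a,\mathbf x_b)$ and $\mathbf y=\mathbf x-\boldsymbol\mu$.

### 3.1 Ising Model Example

Take two spins with $f_0=e^{Jx_1x_2}$ and $f_n=t_n$. The symmetric fixed point has zero means, unit variances and a correlation $\rho$. The off-diagonal entry of $\boldsymbol\Sigma^{-1}$ is $-J$, so $J=\rho/(1-\rho^2)$. Here $Z=\cosh J$ and $Z_{\rm EP}=\sqrt{1-\rho^2}\,e^{\rho^2/(1-\rho^2)}$, and the errors of EP are
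$$\log\frac{Z}{Z_{\rm EP}}=\frac{\rho^4}{6}+O(\rho^6),\qquad \langle x_1x_2\rangle_p-\rho=\tanh J-\rho=\frac{2\rho^3}{3}+O(\rho^5).\tag{1}$$

## 4. Corrections to EP

The argument has the following outline.

1. The errors in the partition function and the moments are collected in one function $\Psi$, and its cumulant expansion is defined (Sections 4.1 and 4.2).
2. Each tilted marginal is written as a shifted Gaussian, and $\mathbf x$ is integrated out (Section 4.3).
3. The cases of one and two factors give $\Psi$ to second order (Section 4.4).

### 4.1 An Exact Expression for the Error

Let $R=Z/Z_{\rm EP}$ and $F_a=f_a/(Z_ag_a)=q_a(\mathbf x)/q(\mathbf x)$. As $F_a$ depends on $\mathbf x_a$ alone, it also equals $q_a(\mathbf x_a)/q(\mathbf x_a)$. The definitions give $R\,p=q\prod_aF_a^{D_a}$.

Let $\langle\cdot\rangle_{\boldsymbol\eta}$ be the average over $\mathcal N(\boldsymbol\mu+\boldsymbol\Sigma\boldsymbol\eta,\boldsymbol\Sigma)$, whose density is $q(\mathbf x)\exp(\boldsymbol\eta^T\mathbf y-\frac12\boldsymbol\eta^T\boldsymbol\Sigma\boldsymbol\eta)$. Then
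$$\Psi(\boldsymbol\eta)\equiv\log\Big\langle\prod_aF_a^{D_a}\Big\rangle_{\boldsymbol\eta}=\log R+\log\big\langle e^{\boldsymbol\eta^T\mathbf y}\big\rangle_p-\tfrac12\boldsymbol\eta^T\boldsymbol\Sigma\boldsymbol\eta .\tag{2}$$
Expanding in $\boldsymbol\eta$ gives the errors of interest:
$$\Psi(\mathbf 0)=\log R,\qquad\nabla\Psi(\mathbf 0)=\langle\mathbf x\rangle_p-\boldsymbol\mu,\qquad\nabla^2\Psi(\mathbf 0)=\operatorname{cov}_p(\mathbf x)-\boldsymbol\Sigma.\tag{3}$$

### 4.2 The Cumulant Expansion

Let $c_{\alpha a}$ be the cumulant of $q_a(\mathbf x_a)$ with multi-index $\alpha$. The cumulants that EP discards are generated by
$$K_a(\mathbf u)=\sum_{|\alpha|\ge3}\frac{c_{\alpha a}}{\alpha!}\,\mathbf u^\alpha .$$
By moment matching, the characteristic function of $q_a(\mathbf x_a)$ is, as a power series in $\mathbf k$, that of $q(\mathbf x_a)$ times $e^{K_a(\mathrm i\mathbf k)}$. Multiplying a characteristic function by $\mathrm i\mathbf k$ applies $-\nabla$ to the density. The *cumulant expansion* is accordingly defined by substituting
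$$F_a=\frac{e^{K_a(-\nabla)}\,q(\mathbf x_a)}{q(\mathbf x_a)}\tag{4}$$
into the definition of $\Psi$. This is the series of OPW, whose $r_a(\mathbf k)$ is $K_a(\mathrm i\mathbf k)$.

Equation (4) is a formal power series in the cumulants. Its constant term is one and its coefficients are polynomials in $\mathbf x_a$, so its powers, logarithm and Gaussian averages are defined coefficient by coefficient. The *order* of a product of cumulants is the number of cumulants in it, and $O(c^j)$ denotes terms of order at least $j$. Its *weight*, which OPW call total order, is the sum of their degrees $|\alpha|$. The identities that follow hold coefficientwise, and numerical summation is left to Section 6.

### 4.3 The Correction as an Average over Shifts

Introduce a vector of symbols $\mathbf S_a$ and a linear "expectation" $\mathbb E$, with moments prescribed by
$$\mathbb E\,e^{\mathbf u^T\mathbf S_a}=e^{K_a(\mathbf u)}.\tag{5}$$
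Several such vectors are called independent when $\mathbb E$ is extended to factorize over them. The moment $\mathbb E\,\mathbf S_a^\alpha$ is a polynomial of weight $|\alpha|$ in the cumulants. We may therefore apply $\mathbb E$ termwise to any power series in the symbols, as only finitely many terms contribute to each weight.

Taylor's formula reads $q(\mathbf x_a-\mathbf s)=e^{-\mathbf s^T\nabla}q(\mathbf x_a)$. By (5), Equation (4) thus says that *the tilted marginal is the Gaussian marginal shifted by $\mathbf S_a$*:
$$F_a=\mathbb E\,L_a(\mathbf S_a),\qquad L_a(\mathbf s)=\frac{q(\mathbf x_a-\mathbf s)}{q(\mathbf x_a)}=\exp\Big(\mathbf s^T\boldsymbol\Sigma_{aa}^{-1}\mathbf y_a-\tfrac12\mathbf s^T\boldsymbol\Sigma_{aa}^{-1}\mathbf s\Big).\tag{6}$$

Now let $a_1,\dots,a_k$ be any factors, with repeats allowed, and put
$$\mathbf h_a=\boldsymbol\Sigma_{aa}^{-1}(\boldsymbol\Sigma\boldsymbol\eta)_a,\qquad\mathbf W_{ab}=\boldsymbol\Sigma_{aa}^{-1}\boldsymbol\Sigma_{ab}\boldsymbol\Sigma_{bb}^{-1}.$$
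For real vectors $\mathbf s_j$, the variables $U_j=\mathbf s_j^T\boldsymbol\Sigma_{a_ja_j}^{-1}\mathbf y_{a_j}$ are jointly Gaussian under $\langle\cdot\rangle_{\boldsymbol\eta}$, with means $\mathbf h_{a_j}^T\mathbf s_j$ and covariances $\mathbf s_i^T\mathbf W_{a_ia_j}\mathbf s_j$. Since $L_{a_j}(\mathbf s_j)=\exp(U_j-\frac12\operatorname{var}U_j)$, the variances cancel from the Gaussian moment generating function:
$$\Big\langle\prod_jL_{a_j}(\mathbf s_j)\Big\rangle_{\boldsymbol\eta}=\exp\Big(\sum_j\langle U_j\rangle_{\boldsymbol\eta}+\sum_{i<j}\operatorname{cov}(U_i,U_j)\Big).$$
A Gaussian average of this kind can be differentiated under the integral sign, so the identity holds for each Taylor coefficient in the $\mathbf s_j$. Replace the $\mathbf s_j$ by independent copies $\mathbf S_j$ of the $\mathbf S_{a_j}$ and apply $\mathbb E$. By (6),
$$\big\langle F_{a_1}\cdots F_{a_k}\big\rangle_{\boldsymbol\eta}=\mathbb E\exp\Big(\sum_j\mathbf h_{a_j}^T\mathbf S_j+\sum_{i<j}\mathbf S_i^T\mathbf W_{a_ia_j}\mathbf S_j\Big).\tag{7}$$
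This holds to all orders.

### 4.4 The Correction to Second Order

With one factor, (7) and (5) give $\langle F_a\rangle_{\boldsymbol\eta}=e^{K_a(\mathbf h_a)}$. With two factors, since $\nabla_{\mathbf u}$ multiplies $e^{\mathbf u^T\mathbf S}$ by $\mathbf S$, they give
$$\langle F_aF_b\rangle_{\boldsymbol\eta}=\sum_{l\ge0}\frac{(\nabla_{\mathbf u}^T\mathbf W_{ab}\nabla_{\mathbf v})^l}{l!}\;e^{K_a(\mathbf u)}e^{K_b(\mathbf v)}\Big|_{\mathbf u=\mathbf h_a,\ \mathbf v=\mathbf h_b}.$$
The term $l=0$ is $\langle F_a\rangle_{\boldsymbol\eta}\langle F_b\rangle_{\boldsymbol\eta}$. Every other term differentiates both exponentials, and so removes the $1$ from each $e^K=1+K+O(c^2)$. Hence $\operatorname{cov}_{\boldsymbol\eta}(F_a,F_b)=T_{ab}(\boldsymbol\eta)+O(c^3)$, also when $a=b$, where
$$T_{ab}(\boldsymbol\eta)=\sum_{l\ge1}\frac{(\nabla_{\mathbf u}^T\mathbf W_{ab}\nabla_{\mathbf v})^l}{l!}\;K_a(\mathbf u)K_b(\mathbf v)\Big|_{\mathbf u=\mathbf h_a,\ \mathbf v=\mathbf h_b}.\tag{8}$$

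Any series $\ell=O(c)$ satisfies $\log\langle e^\ell\rangle=\langle\ell\rangle+\frac12\operatorname{var}\ell+O(c^3)$. Apply this to $\sum_aD_a\log F_a$, and subtract $D_a$ times the same identity for each $\log F_a$. The left side becomes $\Psi-\sum_aD_aK_a(\mathbf h_a)$. On the right the means cancel, and in the covariances $\log F_a$ may be replaced by $F_a-1$, at a cost of $O(c^3)$. This proves the main result.

*At an EP fixed point, for arbitrary factors and arbitrary real powers $D_a$, the cumulant expansion of the error is*
$$\boxed{\;\Psi(\boldsymbol\eta)=\sum_aD_aK_a(\mathbf h_a)+\frac12\sum_{a,b}\big(D_aD_b-\delta_{ab}D_a\big)\,T_{ab}(\boldsymbol\eta)+O(c^3).\;}\tag{9}$$

The first sum starts at the third power of $\boldsymbol\eta$. By (3), *EP's log partition function, mean and covariance are therefore exact to first order*. Their second order corrections are the value, gradient and Hessian of the second sum at $\boldsymbol\eta=\mathbf 0$.

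## 5. Factorized Approximations

Let $f_n=t_n$ and $D_n=1$. Then $W_{mn}=\Sigma_{mn}/(\Sigma_{mm}\Sigma_{nn})$, and $h_n=\sum_i\eta_iB_{in}$ with $B_{in}=\Sigma_{in}/\Sigma_{nn}$. Equation (9) becomes
$$\Psi(\boldsymbol\eta)=\sum_nK_n(h_n)+\frac12\sum_{m\ne n}\sum_{l\ge1}\frac{W_{mn}^l}{l!}K_m^{(l)}(h_m)K_n^{(l)}(h_n)+O(c^3).\tag{10}$$
The derivative $K_n^{(l)}(0)$ is $c_{ln}$ for $l\ge3$, and zero otherwise.

### 5.1 The Partition Function

Setting $\boldsymbol\eta=\mathbf 0$ gives the central formula of OPW,
$$\log R=\frac12\sum_{m\ne n}\sum_{l\ge3}\frac{c_{lm}c_{ln}}{l!}\Big(\frac{\Sigma_{mn}}{\Sigma_{mm}\Sigma_{nn}}\Big)^l+O(c^3),\tag{11}$$
in which each $l$ costs $O(N^2)$ operations.

### 5.2 Means and Covariances

Differentiating (10) once and twice at zero gives
$$\langle x_i\rangle_p-\mu_i=\sum_{m\ne n}\sum_{l\ge3}B_{im}\frac{c_{l+1,m}\,c_{ln}}{l!}W_{mn}^l+O(c^3),\tag{12}$$
$$\operatorname{cov}_p(x_i,x_j)-\Sigma_{ij}=\sum_{m\ne n}\sum_{l\ge3}\Big[B_{im}B_{jm}\frac{c_{l+2,m}\,c_{ln}}{l!}W_{mn}^l+B_{im}B_{jn}\frac{c_{lm}c_{ln}}{(l-1)!}W_{mn}^{l-1}\Big]+O(c^3).\tag{13}$$
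By (12), second moments about $\boldsymbol\mu$ differ from covariances by $O(c^4)$, so (13) holds for them too. Predictive moments are covered by adjoining a coordinate $x_*$ that carries no term $t_*$.

These are the formulas of OPW with one exception. The last denominator in (13) is $(l-1)!$, whereas their arXiv version prints $l!$.

### 5.3 Ising Model Example

For the two spins of Section 3.1, $K_n(u)=\log\cosh u-u^2/2$. The odd cumulants vanish and $c_4=-2$. The leading term of (11) is $4\rho^4/4!=\rho^4/6$, and that of (13) with $i=1$, $j=2$ is $4\rho^3/3!=2\rho^3/3$. Both agree with (1), which confirms the factorial.

The example also shows why (11) has to be read coefficientwise. Since $K_n$ has a finite radius of convergence, there is an $r>0$ with $|c_l|\ge l!\,r^l$ for infinitely many $l$. The sum over all $l$ in (11) thus diverges whenever $\rho\ne0$. A convergent series can be obtained by grouping the terms by weight.

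## 6. Radius of Convergence

We stay with the factorized approximation, and standardize the coordinates so that $\mu_n=0$ and $\Sigma_{nn}=1$. This changes neither $R$ nor the terms of its expansion. Let $\gamma_j>0$ be the eigenvalues of the correlation matrix $\boldsymbol\Sigma$, and put
$$\mathbf A=\boldsymbol\Sigma-\mathbf I,\qquad\|\mathbf A\|=\max_j|\gamma_j-1|,\qquad H(\mathbf s)=\tfrac12\mathbf s^T\mathbf A\mathbf s .$$
By (7), the cumulant expansion of $R$ is $\mathbb E\,e^{H(\mathbf S)}$, where $\mathbf S=(S_1,\dots,S_N)$. Multiplying each $c_{ln}$ by $\lambda^l$ and writing $z=\lambda^2$, as OPW do, sorts it by weight:
$$R(z)=\sum_{k\ge0}\frac{z^k}{k!}\,\mathbb E\,H(\mathbf S)^k .\tag{14}$$

We prove the following. *If every $q_n(x_n)$ has bounded support, then (14) converges absolutely for $|z|\,\|\mathbf A\|<1$. If also $0<\gamma_j<2$ for all $j$, its sum at $z=1$ is $Z/Z_{\rm EP}$. For Ising models the radius of convergence is exactly $1/\|\mathbf A\|$.*

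### 6.1 The Shifts as Random Variables

Take independent variables $X_n\sim q_n(x_n)$ and $G_n\sim\mathcal N(0,1)$, and let
$$S_n=X_n+\mathrm iG_n .$$
The moments of $S_n$ are generated by $e^{u^2/2+K_n(u)}e^{-u^2/2}$, as (5) requires. The $\mathbb E$ in (14) is therefore an ordinary expectation. Moreover,
$$|H(\mathbf S)|\le\tfrac12\|\mathbf A\|\big(|\mathbf X|^2+|\mathbf G|^2\big),$$
so $\mathbb E\,e^{|zH(\mathbf S)|}<\infty$ when $\mathbf X$ is bounded and $|z|\,\|\mathbf A\|<1$. By dominated convergence, (14) converges absolutely to $\mathbb E\,e^{zH(\mathbf S)}$.

It remains to identify the sum. Let $z$ be real, and use an orthonormal eigenbasis of $\mathbf A$, with eigenvalues $\epsilon_j=\gamma_j-1$. In this basis $\mathbf X$ has coordinates $\xi_j$, and $\mathbf G$ is still standard normal. For a scalar standard normal $G$ and $w>-1$, completing the square gives
$$\mathbb E\,e^{w(\xi+\mathrm iG)^2/2}=\frac1{\sqrt{1+w}}\exp\Big(\frac{\xi^2}2-\frac{\xi^2}{2(1+w)}\Big).$$
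Using this in each coordinate,
$$R(z)=\mathbb E\prod_j\frac{1}{\sqrt{1+z\epsilon_j}}\exp\Big(\frac{\xi_j^2}2-\frac{\xi_j^2}{2(1+z\epsilon_j)}\Big)=\mathbb E\,\frac{\mathcal N(\mathbf X;\mathbf 0,\mathbf I+z\mathbf A)}{\mathcal N(\mathbf X;\mathbf 0,\mathbf I)}.\tag{15}$$
If $\|\mathbf A\|<1$ we may set $z=1$. The right side is then $\int q(\mathbf x)\prod_n[q_n(x_n)/q(x_n)]\,\mathrm d\mathbf x$, which is $Z/Z_{\rm EP}$ by Section 4.1.

Boundedness was used only to ensure that $\mathbb E\exp(\frac12|z|\,\|\mathbf A\|X_n^2)<\infty$ for each $n$, and this weaker condition suffices. The integral over $\mathbf G$ is essentially the one with which Ismail and Zhang (2015) prove the formula of Kibble (1945) and Slepian (1972).

### 6.2 Ising Models

OPW prove that the radius is at least $1/\|\mathbf A\|$. To see that it is no larger, let $\mathbf A\ne\mathbf 0$ and choose an eigenvalue $\epsilon$ of largest modulus, with multiplicity $d$. Let real $z$ tend to $-1/\epsilon$ so that $\tau=1+z\epsilon$ decreases to zero. The factors in (15) with $\epsilon_j\ne\epsilon$ have finite positive limits.

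For an Ising model, (15) is thus a finite sum of positive terms, each of exact order $\tau^{-d/2}e^{-b/\tau}$ for some $b\ge0$. If any $b$ is zero, $R(z)$ is unbounded. Otherwise it vanishes faster than every power of $\tau$. Neither can happen inside the disc of convergence of a power series with $R(0)=1$. In particular, the series diverges at $z=1$ as soon as some $\gamma_j$ exceeds two.

## 7. General Approximations

Equation (9) already covers overlapping factors and fractional or negative powers. At $\boldsymbol\eta=\mathbf 0$ it is OPW's general correction,
$$\log R=\frac12\sum_{a\ne b}D_aD_b\,T_{ab}(\mathbf 0)+\frac12\sum_aD_a(D_a-1)\,T_{aa}(\mathbf 0)+O(c^3).\tag{16}$$
The multinomial theorem, applied to (8), evaluates every term:
$$T_{ab}(\mathbf 0)=\sum_\beta c_{\operatorname{row}(\beta),a}\;c_{\operatorname{col}(\beta),b}\prod_{i,j}\frac{(\mathbf W_{ab})_{ij}^{\beta_{ij}}}{\beta_{ij}!}.\tag{17}$$
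Here $\beta$ runs over the nonnegative integer matrices of the same shape as $\mathbf W_{ab}$ whose entries sum to at least three. The multi-indices $\operatorname{row}(\beta)$ and $\operatorname{col}(\beta)$ are its row and column sums.

The tree approximation of Opper and Winther (2005) has power one on each edge and $1-d_n$ on a node of degree $d_n$. The $2\times2$, $2\times1$ and $1\times1$ cases of (17) are the edge-edge, edge-node and node-node formulas in Appendix B of OPW. Their sign $(-1)^l$ is absorbed, because their relation matrix between distinct factors is $-\mathbf W_{ab}$.

Higher orders need no new integral. After a binomial expansion of each $(1+(F_a-1))^{D_a}$, any fixed order involves finitely many of the averages (7).

## 8. Future Directions

The convergence result concerns $R$ for factorized approximations, as does that of OPW. We have not settled their conjecture that convergence passes to $\log R$, which depends on the complex zeros of $R(z)$. Equation (7) presents $R$ as the partition function of independent variables coupled in pairs, each with vanishing first and second moments. Cluster expansion methods might use this form to locate a region without zeros, and so to bound the error in $\log Z_{\rm EP}$.
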